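# A Short Proof That Causal Changes Between Linear Structural Equation Models Are Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is described by one linear structural equation model (SEM) in each of two conditions, the edges whose weights change form the *difference DAG*. Malik et al. (2024) proved that, under two conditions on the topological layering of this graph, it is recovered exactly by repeatedly deleting the vertices at which the difference of precision matrices has a zero diagonal entry. This work gives a simpler proof of their theorem, with the same hypotheses and the same algorithm. The proof consists of one covariance computation and one loop invariant, and it invokes no earlier result. It needs no formula for the full precision matrix, no comparison between the terminal vertices of different graphs, and no passage to smaller SEMs. We also observe that the second condition holds in every instance on which the algorithm succeeds.

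## 1 INTRODUCTION

A linear SEM writes each variable as a weighted sum of its parents in a directed acyclic graph (DAG), plus noise. The covariance matrix of such a model does not in general determine its DAG. In applications such as comparing gene regulation in healthy and diseased tissue, however, the object of interest is the set of weights that differ between two models (Wang et al. 2018).

Malik et al. (2024) showed that this set can be identifiable even when neither DAG is. Their main theorem (Theorem 3 there) states that a polynomial-time elimination algorithm returns the difference DAG from the two covariance matrices. The individual DAGs may be dense, the noises need not be Gaussian, and the noise variances may vary from one variable to another.

Their proof starts from entrywise formulas for the precision matrix. It then matches the terminal vertices of the difference DAG with those of the union of the two DAGs, and inducts over smaller and smaller pairs of SEMs. We replace these steps with one observation. When the algorithm deletes a variable, the noise of that variable is uncorrelated with every other variable still present. This fact alone determines the only rows of the precision matrices from which the algorithm reads edges.

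**Our contributions.** The theorem, its assumptions and the algorithm are due to Malik et al. (2024). We contribute the following:

1. A short, self-contained proof of the theorem at full strength (Lemma 1 and Theorem 1).

2. A converse, not needed for that proof, showing that the second assumption holds whenever the algorithm is correct (Proposition 1).

The Supplementary Material contains the complete proofs.

## 2 RELATED WORK

**Learning individual DAGs.** It is classical that a row of a precision matrix encodes a linear regression; see, for instance, Marchetti & Wermuth (2009). Our covariance computation is the normal equations of that regression, and we claim no novelty for it as a fact about one SEM. Ghoshal & Honorio (2018) read the parents of a terminal vertex (one with no children) from its row of the precision matrix, which they obtain from a formula for the whole matrix. Zhao et al. (2021) read off parents one layer at a time in non-Gaussian models, with layers defined by the longest path to a terminal vertex. Our sets $V_k$ are the analogues of their unions of upper layers.

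**Differences in directed graphs.** Wang et al. (2018) estimate the difference DAG by testing whether regression coefficients and residual variances are invariant. Ghoshal et al. (2019) eliminate vertices with a zero diagonal entry in the difference of precision matrices, and then prune edges under a faithfulness-type assumption. Bystrova & Devijver (2026) and Ruer et al. (2026) recover partially oriented difference graphs by constraint-based methods. These results concern other algorithms and other hypotheses.

The closest work is Malik et al. (2024), which contains the only earlier proof of Theorem 1 that we know of. The identity in our Lemma 1 is a layerwise form of their Lemma 1, and our argument, like theirs, follows the algorithm one layer at a time. Section 4.4 lists the differences.

## 3 PRELIMINARIES

Let $[p]=\{1,\dots,p\}$, and let $I$ be the $p\times p$ identity matrix. For $V\subseteq[p]$, we write $A_{V,V}$ for the principal submatrix of $A$ on $V$, and $A_{i,V}$ for row $i$ restricted to the columns in $V$. Submatrices and their inverses keep the original vertex labels.

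An SEM $(B,D)$, with $D=\mathbf{Diag}(\{\sigma_i^2\})$, is the model

$$X=BX+\varepsilon ,$$

where the noises $\varepsilon_1,\dots,\varepsilon_p$ are independent, with mean zero and variances $0<\sigma_i^2<\infty$. A pair $(i,j)$ with $B_{i,j}\neq0$ is an edge $i\leftarrow j$, and these edges must form a DAG. Since $X=(I-B)^{-1}\varepsilon$, the covariance matrix $\Sigma$ of $X$ is positive definite, so every $\Sigma_{V,V}$ is invertible.

Throughout, $(B^{(1)},D)$ and $(B^{(2)},D)$ are two SEMs with the same $D$ and a common topological ordering. Their covariance matrices are $\Sigma^{(1)}$ and $\Sigma^{(2)}$, and $G^\cup$ is the union of their DAGs. We set

$$\Delta_B=B^{(1)}-B^{(2)},\qquad \Delta_\Omega^V=\big(\Sigma^{(1)}_{V,V}\big)^{-1}-\big(\Sigma^{(2)}_{V,V}\big)^{-1}.$$

The difference DAG $\Delta$ has vertex set $[p]$, and its edges are the pairs $(i,j)$ with $(\Delta_B)_{i,j}\neq0$.

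**Problem 1.** *Recover $\Delta$ from $\Sigma^{(1)}$ and $\Sigma^{(2)}$.*

## 4 MAIN RESULTS: ONE IDENTITY AND ONE LOOP INVARIANT

We first state the structural assumption and the identity that it yields. We then state the assumption on the weights, the algorithm and the theorem, and finally compare the two proofs.

### 4.1 THE LOWEST REMAINING LAYER

**Definition 1** (Topological Layering and Level)**.** *A topological layering of a DAG on $[p]$ is a map $L:[p]\to\{0,1,2,\dots\}$ such that $L(j)>L(i)$ for every edge $i\leftarrow j$. We write $\ell$ for the pointwise smallest topological layering of $\Delta$, and call $\ell(v)$ the level of $v$.*

Concretely, $\ell(v)$ is the length of the longest directed path in $\Delta$ that starts at $v$. Let

$$V_k=\{v\in[p]\mid \ell(v)\ge k\}.$$

**Assumption 1** (Malik et al. 2024, Assumption 2)**.** *The map $\ell$ is also a topological layering of $G^\cup$.*

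Thus, in both SEMs, each parent lies strictly above its children. The noise of a vertex of level $k$ therefore reaches no other vertex of $V_k$, which gives the following identity.

**Lemma 1.** *Under Assumption 1, if $\ell(i)=k$, then*

$$\big(\Delta_\Omega^{V_k}\big)_{i,j}=-\frac{(\Delta_B)_{i,j}}{\sigma_i^2}\qquad\text{for all } j\in V_k. \tag{1}$$

### 4.2 DIAGONAL NULL LEVELS

Taking $j=i$ in Equation 1 shows that the lowest vertices of $V_k$ have zero diagonal entries. The second assumption prevents a higher vertex from having one through cancellation.

**Definition 2** (Diagonal Null Level)**.** *Start with $V=[p]$. In round $k=0,1,2,\dots$, simultaneously delete from $V$ all $i$ with $(\Delta_\Omega^V)_{i,i}=0$. The diagonal null level $d(v)$ is the round in which $v$ is deleted, or $\infty$ if there is no such round.*

**Assumption 2** (Malik et al. 2024, Assumption 3)**.** *Every $v\in[p]$ satisfies $d(v)\ge\ell(v)$.*

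### 4.3 CORRECTNESS OF THE ALGORITHM

Algorithm 1 performs the deletions of Definition 2 and records edges along the way. We number its rounds from $0$, so that $S=\{v\mid d(v)=k\}$ in round $k$.

**Algorithm 1** (Malik et al. 2024)

**Input:** $\Sigma^{(1)}$ and $\Sigma^{(2)}$

1. $V\leftarrow[p]$; $E\leftarrow\emptyset$
2. **while** $|V|>1$ **do**
   - compute $\Delta_\Omega^V$
   - $S\leftarrow\{i\in V\mid(\Delta_\Omega^V)_{i,i}=0\}$
   - **for** $i\in S$ **do**
     - $N_i\leftarrow\{j\in V\mid(\Delta_\Omega^V)_{i,j}\neq0\}$
     - **for** $j\in N_i$: **if** $(j,i)\notin E$ and $j\notin S$, add $(i,j)$ to $E$
   - $V\leftarrow V\setminus S$
3. **return** $([p],E)$

**Theorem 1** (Malik et al. 2024, Theorem 3)**.** *Suppose that the SEMs $(B^{(1)},D)$ and $(B^{(2)},D)$ satisfy Assumptions 1 and 2. On their true covariance matrices, Algorithm 1 halts and returns $\Delta$.*

The proof maintains the invariant that round $k$ starts with $V=V_k$. The diagonal case of Equation 1, together with Assumption 2, preserves the invariant. The off-diagonal case identifies the edges.

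Malik et al. (2024, Theorem 2) justify Assumption 2 by a family of non-identifiable examples. For this particular algorithm, the assumption is necessary in every instance.

**Proposition 1.** *If Algorithm 1 halts and returns $\Delta$, then Assumption 2 holds. Hence, under Assumption 1, the algorithm is correct if and only if Assumption 2 holds.*

### 4.4 ON THE SIMPLIFICATION

The original proof is elementary, so the gain lies in how much less has to be established. It has three components, and each is removed. Numbered results in the left column are those of Malik et al. (2024).

| Original proof | Present proof |
|---|---|
| Formulas for the diagonal and off-diagonal precision entries, with sums over children, are imported from Ghoshal & Honorio (2018) and specialized in Proposition 1 and Lemma 1. | The covariance of one noise with the remaining variables gives the required row, diagonal entry included. |
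| Proposition 2 and Lemma 2 show that $\Delta$ and $G^\cup$ have the same terminal vertices after every round. | Terminal vertices never appear. Assumption 1 is used only as the inequality $\ell(\text{parent})>\ell(\text{child})$. |
| Induction on the number of variables requires that the survivors again form two linear SEMs, and that this new pair inherits both assumptions. | The SEMs and the levels stay fixed. Only the index set $V$ changes, so nothing has to be inherited. |

The third saving comes from working with covariances. Deleting variables changes the entries of a precision matrix, but it merely restricts a covariance matrix. Every round can therefore be analyzed inside the original two models.

## 5 CONCLUSION

We gave a short proof that the algorithm of Malik et al. (2024) recovers the difference DAG of two linear SEMs. Each assumption has a single role. The first makes the noise of each lowest remaining variable uncorrelated with the other remaining variables. The second prevents a variable from being deleted too early, and the algorithm cannot succeed without it.

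## References

Bystrova, D. & Devijver, E. (2026), 'Constraint-based difference graph discovery in a linear setting', arXiv:2606.13947.

Ghoshal, A., Bello, K. & Honorio, J. (2019), 'Direct learning with guarantees of the difference DAG between structural equation models', arXiv:1906.12024.

Ghoshal, A. & Honorio, J. (2018), Learning linear structural equation models in polynomial time and sample complexity, *in* 'International Conference on Artificial Intelligence and Statistics'.

Malik, V., Bello, K., Ghoshal, A. & Honorio, J. (2024), Identifying causal changes between linear structural equation models, *in* 'Conference on Uncertainty in Artificial Intelligence', PMLR 244, pp. 2383–2398.

Marchetti, G. M. & Wermuth, N. (2009), 'Matrix representations and independencies in directed acyclic graphs', *The Annals of Statistics* **37**(2), 961–978.

Ruer, A., Loranchet, T., Bystrova, D. & Assaad, C. K. (2026), 'Root cause analysis via difference graph discovery from linear time-series data', arXiv:2608.21117.

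Wang, Y., Squires, C., Belyaeva, A. & Uhler, C. (2018), Direct estimation of differences in causal graphs, *in* 'Advances in Neural Information Processing Systems'.

Zhao, R., He, X. & Wang, J. (2021), 'Learning linear non-Gaussian directed acyclic graph with diverging number of nodes', arXiv:2111.00740.

# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* Write $V=V_k$ and work in either SEM. By Assumption 1, repeated substitution of the structural equations expresses $X_j$ as $\varepsilon_j$ plus a linear combination of noises of level greater than $\ell(j)$. For $j\in V$, none of the latter is $\varepsilon_i$, so $\mathrm{Cov}(\varepsilon_i,X_j)=\sigma_i^2I_{i,j}$. The parents of $i$ lie in $V$, so $\varepsilon_i=(I-B)_{i,V}X_V$. Hence

$$(I-B)_{i,V}\,\Sigma_{V,V}=\mathrm{Cov}(\varepsilon_i,X_V)=\sigma_i^2\,I_{i,V}.$$

Multiplying on the right by $(\Sigma_{V,V})^{-1}$ shows that row $i$ of this inverse is $(I-B)_{i,V}/\sigma_i^2$. The two SEMs share $\sigma_i^2$, so subtracting their rows gives Equation 1. □

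### A.2 PROOF OF THEOREM 1

*Proof.* Suppose that round $k$ starts with $V=V_k$, as is the case for $k=0$. Every vertex of level $k$ is in $S$, by Equation 1 with $j=i$. No vertex of higher level is in $S$, by Assumption 2. So $S$ is the set of vertices of level $k$, and the round ends with $V=V_{k+1}$.

Let $i\in S$. Its parents in $\Delta$ lie in $V_{k+1}\subseteq V_k$, so by Equation 1 they are exactly the elements of $N_i$. Such a parent $j$ has not belonged to $S$ in this or any earlier round, so it passes both tests, $j\notin S$ and $(j,i)\notin E$. Round $k$ therefore adds exactly the edges of $\Delta$ that enter level $k$.

Since $V_k$ is empty for large $k$, the loop halts, at some $V_m$ with $|V_m|\le1$. No edge has been missed, because an edge entering a vertex of $V_m$ would have both of its endpoints in $V_m$. □

### A.3 PROOF OF PROPOSITION 1

*Proof.* Suppose that the algorithm returns $\Delta$ after $m$ rounds, and let $L(v)=\min\{d(v),m\}$. An edge $(i,j)$ added in round $k<m$ has $i\in S$ and $j\in V\setminus S$, so $L(i)=k<L(j)$. Thus $L$ is a topological layering of $\Delta$, and the minimality of $\ell$ gives $\ell\le L\le d$. The equivalence now follows from Theorem 1. □
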